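# Parallel approximation of min-max problems in depth nearly linear in the number of rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutoski and Wu gave a parallel approximation scheme for min-max problems in which one player chooses a $k$-step quantum transcript and the other is accessed through a best-response oracle. For dimension $d$ and error $\delta$, it uses $\Theta(k^4\delta^{-4}\log d)$ iterations and as many oracle calls. We solve the same problem with $O(k\delta^{-2}\log d)$ iterations and $O(\delta^{-2}\log d)$ oracle calls.

The number of calls is optimal up to a constant factor, and the exponent of $1/\delta$ in the depth is optimal. A smaller exponent of $k$ would give a polynomial parallel speedup for all Boolean circuits, at quasi-polynomial size.

When the opponent's options are listed explicitly, we also obtain relative error with only polylogarithmic dependence on the width. As a consequence of the main result, the collapse $\mathrm{QIP}=\mathrm{IP}=\mathrm{PSPACE}$ extends to polynomial-space isometric verifiers with any number of rounds, preserving that number up to a factor polynomial in the input length.

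## 1 Introduction

The problems studied in this paper are built on the following semidefinite program (SDP):

$$
\begin{aligned}
\text{minimize}\quad&\langle P,X_k\rangle\\
\text{subject to}\quad&\operatorname{Tr}_n(X_{i+1})=\Phi_i(X_i)\quad(1\le i<k),\\
&\operatorname{Tr}X_1=1,\qquad 0\preceq X_1,\dots,X_k\in\mathbb M_{mn}.
\end{aligned}\tag{1}
$$

Here $\mathbb M_d$ is the space of complex $d\times d$ matrices, $mn\ge2$, and $\operatorname{Tr}_n:\mathbb M_{mn}\to\mathbb M_m$ is the partial trace. Each $\Phi_i:\mathbb M_{mn}\to\mathbb M_m$ is a *channel*, that is, a completely positive trace-preserving map.

Write $\mathbf A$ for the feasible region, and call its elements *transcripts*. Given a nonempty compact convex set $\mathbf P$ of matrices $0\preceq P\preceq I$, put

$$
\lambda=\min_{X\in\mathbf A}\ \max_{P\in\mathbf P}\ \langle P,X_k\rangle. \tag{2}
$$

Gutoski and Wu [GW13] showed that (2) can be approximated in parallel time polynomial in $k$, $\log(mn)$ and the inverse error. We reduce their polynomial and give matching lower bounds in $k$ and in the error separately.

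### 1.1 Model of computation, formal statement of results

Our parallel algorithms are log-space uniform families of Boolean circuits of polynomial size, and run time means depth. Input entries are rationals with $\mathrm{poly}(mn)$ bits, and $1/\delta$ is given in unary. Output matrices are written to any prescribed polynomial number of bits. The notation $\tilde O$ hides factors polylogarithmic in $kmn/\delta$.

The set $\mathbf P$ is accessed through unit-cost oracle gates. Given a density matrix $\xi$ and $\varepsilon>0$, the oracle returns an element of $\mathbf P$ that maximizes $\langle P,\xi\rangle$ to within $\varepsilon$.

**Problem 1** (Approximation of $\lambda$).

*Input:* Channels $\Phi_1,\dots,\Phi_{k-1}$, an error $\delta\in(0,1)$, and an oracle for $\mathbf P$.

*Output:* A number within $\delta$ of $\lambda$, together with $X^\star\in\mathbf A$ and $P^\star\in\mathbf P$ such that
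$$\max_{P\in\mathbf P}\langle P,X_k^\star\rangle\le\lambda+\delta,\qquad \min_{X\in\mathbf A}\langle P^\star,X_k\rangle\ge\lambda-\delta.$$

The algorithm of [GW13, Theorem 1] solves this problem in $\Theta(k^4\delta^{-4}\log(mn))$ iterations, with one oracle call in each. We know of no better published bound.

**Theorem 1** (Main result). *Problem 1 has a deterministic parallel oracle-algorithm that makes $O(\delta^{-2}\log(mn))$ oracle calls and runs for $O(k\delta^{-2}\log(mn))$ iterations of polylogarithmic depth. Its total depth is $\tilde O(k/\delta^2)$.*

**Theorem 2** (Lower bounds). *There are constants $c,\delta_0>0$ such that items 1 and 2 hold for $k=1$, all large $d=mn$, and $d^{-1/10}\le\delta\le\delta_0$.*

1. *Every deterministic algorithm for Problem 1 needs at least $c\delta^{-2}\ln d$ oracle calls.*
2. *Every such algorithm making at most $2^{d^{1/4}}$ calls needs at least $c\delta^{-2}$ adaptive rounds of calls.*
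3. *Suppose that, for some $\alpha>0$, the SDP (1) can be approximated to within $1/4$ in depth $\tilde O(k^{1-\alpha})$. Then every Boolean circuit of size $M$ and depth $\ell$ can be evaluated in size $2^{\mathrm{polylog}\,M}$ and depth $\ell^{1-\alpha}\,\mathrm{polylog}\,M$.*

Iterating the conclusion of item 3 would give every problem in $\mathrm P$ quasi-polynomial-size circuits whose depth is an arbitrarily small power of the input length. The three items adapt arguments of Klein and Young [KY15], Nemirovski [Nem94], and Goldwasser, Kalai and Rothblum [GKR15], respectively. They concern one parameter at a time: we do not prove that the product $k/\delta^2$ is necessary.

### 1.2 Application: semidefinite programs of large width

Given matrices $0\preceq Q_1,\dots,Q_N\preceq I$, consider

$$\omega=\max_{X\in\mathbf A}\ \min_{j}\ \langle Q_j,X_k\rangle .$$

An upper bound $w$ on $1/\omega$ is called the *width*. An additive approximation scheme achieves small relative error only in depth polynomial in $w$. Gutoski and Wu point out the dependence on width as a limitation of their method.

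For $k=1$ this problem is a positive SDP, for which width-independent algorithms are known [JY11, PT12, ALO16]. Those algorithms do not handle the transcript constraints.

**Theorem 3** (Large width). *Given $\Phi_1,\dots,\Phi_{k-1}$, $Q_1,\dots,Q_N$, $\delta$, and $w\ge1/\omega$ in binary, one can compute $X\in\mathbf A$ with $\min_j\langle Q_j,X_k\rangle\ge(1-\delta)\omega$ in depth*
$$\frac k\delta\Big(1+\frac{\ln N}{\delta}\Big)\,\mathrm{polylog}(kmnNw/\delta).$$
*In particular, taking $N=1$ and $Q_1=I-P/2$ solves the SDP (1) to additive error $\delta$ in depth $\tilde O(k/\delta)$.*

### 1.3 Application: interactive proofs with many rounds

#### 1.3.1 Definitions

In each round, an *isometric verifier* applies an isometry to its memory and the incoming message. It keeps one part of the result and sends the rest to the prover. Round $i$ is specified by the channel $\Phi_i$ that outputs the new memory. By Kitaev's consistency conditions [GW13, Section 5.2], the least rejection probability is the value of (1). Classical public-coin verifiers are the case in which each channel measures and prepares standard basis states.

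Let $k=k(|x|)\le2^{\mathrm{poly}(|x|)}$ be computable in polynomial space. We define three classes.

- $\mathrm{QIP_{sp}}[k]$ consists of the problems with an isometric verifier that uses $k\cdot\mathrm{poly}(|x|)$ rounds and has an inverse-polynomial gap. Memory and messages have polynomially many qubits. The entries of the channels and of the final measurement are rationals of polynomial length, computable in polynomial space.
- $\mathrm{IP_{sp}}[k]$ is the classical public-coin version.
- $\mathrm{DEPTH}[k]$ consists of the problems with polynomial-space uniform circuits of size $2^{\mathrm{poly}(|x|)}$ and depth $k\cdot\mathrm{poly}(|x|)$.

#### 1.3.2 Prior work

For $k=1$ all three classes equal $\mathrm{PSPACE}$ [JJUW11, GW13]. In general, the protocol of [GKR15] gives $\mathrm{DEPTH}[k]\subseteq\mathrm{IP_{sp}}[k]$, and the algorithm of [GW13] gives $\mathrm{QIP_{sp}}[k]\subseteq\mathrm{DEPTH}[k^4]$. These bounds leave room for a quartic quantum saving in rounds. Le Gall, Liu, Nishimura and Wang [LLNW24] study related logarithmic-space models, including verifiers with private measurement outcomes, which our definition excludes.

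#### 1.3.3 Our contribution

There is no such saving.

**Corollary 4.** $\mathrm{QIP_{sp}}[k]=\mathrm{IP_{sp}}[k]=\mathrm{DEPTH}[k]$ *for every $k$ as above.*

A *double quantum interactive proof* [GW13] has $a$ rounds with one prover followed by $b$ rounds with a competing prover. Given the verifier's matrices, the nested algorithm of [GW13] has depth $\tilde O(a^4b^4/\delta^8)$.

**Corollary 5.** *The value of an explicitly given double quantum interactive proof can be approximated to within $\delta$ in depth $\tilde O(a/\delta^2+b/\delta^3)$.*

### 1.4 Summary of techniques

We keep the plan of [GW13]: replace the constraints by a penalty, apply the matrix multiplicative weights method (MMW) [Kal07], and round the result.

#### 1.4.1 A penalty independent of the number of rounds

Suppose constraint $i$ is violated by $e_i$ in trace norm. The rounding of [GW13] adds Bures angles and loses $O(\sum_i\sqrt{e_i})$. Our rounding lets the prover discard part of its state, and loses only $O(\sqrt{\sum_ie_i})$. The weight of the penalty falls from $k/\varepsilon$ to $1/\varepsilon$.

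#### 1.4.2 Enforcing matrix constraints at rate $1/T$

After $T$ iterations the usual MMW analysis leaves a violation of order $1/\sqrt T$. For constraints measured in the $\ell_1$ norm, Sherman's area convexity [She17] achieves $1/T$. Jambulapati and Tian [JT23] recast that method in terms of relative smoothness and extended it to density matrices, with the multipliers still ranging over a box $[-1,1]^N$.

Our multipliers are noncommuting matrices in an operator-norm ball. To obtain the rate $1/T$ for them, we smooth the trace of the positive part as

$$\varphi(S,\sigma)=\int_0^1\operatorname{Tr}(S+u\sigma)_+\,du .$$

The idea of letting the weight $\sigma$ follow the primal iterate is Sherman's. We show that this particular smoothing is controlled by quantum relative entropy. The identity behind this is a variant of Frenkel's integral formula [Fre23] and the operator layer cake theorem of Cheng and Liu [CL25].

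#### 1.4.3 Two time scales and rescaling

The oracle is applied to a slowly changing copy of the last state, once every $k$ iterations, in the spirit of gradient sliding [Lan16]. For Theorem 3 we repeatedly rescale the instance by a dual solution. Progress is measured by a logarithmic potential of Eisenberg–Gale type [EG59].

## 2 Preliminaries

### 2.1 Terminology and notation

**Matrices.** We write $\langle A,B\rangle=\operatorname{Tr}A^*B$. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. For Hermitian $H$, let $H_+$ be its positive part and $\{H>0\}$ the projection onto its positive eigenspaces. Then
$$\operatorname{Tr}H_+=\langle\{H>0\},H\rangle=\max_{0\preceq Z\preceq I}\langle Z,H\rangle.\tag{3}$$

**Operation, violation, subtranscript.** An *operation* is a completely positive trace-nonincreasing map. Given operations $\Phi_i$, the *violation* of a tuple $\tau$ of positive semidefinite matrices is
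$$e(\tau)=\sum_{i<k}\operatorname{Tr}\big(\operatorname{Tr}_n\tau_{i+1}-\Phi_i(\tau_i)\big)_+ .$$
Such a tuple $\rho$ is a *subtranscript* if $\operatorname{Tr}\rho_1\le1$ and $e(\rho)=0$. When the $\Phi_i$ are channels, a subtranscript has a *completion* $X\in\mathbf A$ with $X_i\succeq\rho_i$, given by
$$X_1=\rho_1+(1-\operatorname{Tr}\rho_1)\tfrac{I}{mn},\qquad X_{i+1}=\rho_{i+1}+\big(\Phi_i(X_i)-\operatorname{Tr}_n\rho_{i+1}\big)\otimes\tfrac In .$$

**Relative entropy.** For $x\succeq0$ and $z\succ0$, let
$$D(x\|z)=\operatorname{Tr}\big[x(\ln x-\ln z)-x+z\big].$$
This quantity is nonnegative, homogeneous of degree one, and additive over direct sums. For density matrices, Pinsker's inequality states that $D(x\|z)\ge\frac12\|x-z\|_1^2$. For an operation $\Lambda$ and $B\succ0$, data processing gives
$$D(\Lambda(x)+B\,\|\,\Lambda(z)+B)\le D(x\|z).\tag{4}$$
(Extend $\Lambda$ to a channel with one extra output dimension, and note that adding two diagonal blocks is a channel.)

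**Gibbs states.** Let $\mathbf D$ be the set of $k$-tuples of $d\times d$ density matrices, viewed as block-diagonal matrices. For block-diagonal Hermitian $H$, let $\operatorname{Gib}(H)\in\mathbf D$ be $\exp(H)$ with each block normalized. For $y\in\mathbf D$,
$$D(y\|\operatorname{Gib}(H))=\operatorname{Tr}y\ln y-\langle H,y\rangle+\text{const}.\tag{5}$$
Hence, if $z=\operatorname{Gib}(H)$ and $x=\operatorname{Gib}(H-M)$, then
$$\langle M,x-y\rangle=D(y\|z)-D(y\|x)-D(x\|z).\tag{6}$$

### 2.2 An integral formula for relative entropy

For Hermitian $H$ and $E$, the error in linearizing $\operatorname{Tr}(\cdot)_+$ at $H$ is
$$b(H;E)=\operatorname{Tr}(H+E)_+-\langle\{H>0\},H+E\rangle .$$
By (3), it is nonnegative and convex in $E$, and it vanishes at $E=0$.

**Proposition 6.** *For every Hermitian $S$ and all $x,z\succ0$,*
$$\int_{\mathbb R}b\big(S+uz;\,u(x-z)\big)\frac{du}{u^2}\le D(x\|z),$$
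*with equality when $S$ is invertible.*

*Proof.* Suppose first that $S$ is invertible. We claim that
$$\int_{\mathbb R}\big(\{S+ux>0\}-\{S+uz>0\}\big)\frac{du}u=\ln x-\ln z.\tag{7}$$
The integrand is bounded, because the projection is smooth near $S$. It vanishes outside $[-R,R]$ for large $R$.

Write $\operatorname{Re}M=(M+M^*)/2$. Every invertible Hermitian $H$ satisfies
$$\{H>0\}=\frac I2+\frac1\pi\int_0^\infty\operatorname{Re}(H+iy)^{-1}dy .$$
By the resolvent identity, the left side of (7) is therefore
$$\frac1\pi\int_0^\infty\operatorname{Re}\int_{-R}^{R}(S+ux+iy)^{-1}(z-x)(S+uz+iy)^{-1}\,du\,dy .$$
Fubini's theorem applies here. Near $u=0$ the integrand is $O(1/(1+y^2))$, and elsewhere we use that $\int_0^\infty\|\operatorname{Re}(H+iy)^{-1}\|\,dy$ is at most $\pi/2$ times the dimension.

For $y>0$ the integrand is holomorphic on $\operatorname{Im}u\ge0$, since both inverted matrices have positive definite imaginary part. Move the inner integral to $u=R\zeta$, where $\zeta$ runs from $-1$ to $1$ along the upper unit semicircle, and substitute $y=Rs$. The integrand becomes
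$$(S/R+\zeta x+is)^{-1}(z-x)(S/R+\zeta z+is)^{-1}\,d\zeta\,ds .$$
Since $|\zeta a+is|^2\ge a^2+s^2$ for $a>0$, this is $O(1/(1+s^2))$ uniformly for large $R$. Letting $R\to\infty$ gives
$$\frac1\pi\operatorname{Re}\int\frac{d\zeta}{\zeta}\int_0^\infty\big[(\zeta x+is)^{-1}-(\zeta z+is)^{-1}\big]ds .$$
For a scalar $a>0$ we have $\int_0^\infty[(\zeta a+is)^{-1}-(\zeta+is)^{-1}]\,ds=i\ln a$. So the inner integral is $i(\ln x-\ln z)$. As $\int d\zeta/\zeta=-i\pi$, this proves (7).

Now put $z_r=z+r(x-z)$. Differentiation in $r$ gives
$$D(x\|z)=\int_0^1\langle\ln z_r-\ln z,\,x-z\rangle\,dr .$$
If $S+uz$ is invertible, then so is $S+uz_r$ for all but finitely many $r$, and
$$b(S+uz;u(x-z))=u\int_0^1\big\langle\{S+uz_r>0\}-\{S+uz>0\},\,x-z\big\rangle\,dr .$$
Divide by $u^2$, integrate over $u$, and apply (7) to the pair $z_r,z$. This proves the equality.

For singular $S$, apply the equality to $S+\eta I$ and let $\eta\to0$. The integrand converges at every $u\ne0$ for which $S+uz$ is invertible, so Fatou's lemma gives the inequality. ∎

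**Corollary 7.** *Under the same hypotheses, for either choice of sign,*
$$\int_0^1b\big(S+uz;\,\pm3(x-z)\big)\,du\le12\,D(x\|z).$$

*Proof.* Put $v=u+3$ for the plus sign and $v=u-4$ for the minus sign, so that $3\le|v|\le4$. By convexity,
$$b(H;\pm3E)\le\frac3{|v|}\,b(H;vE)\le\frac{12}{v^2}\,b(H;vE).$$
Apply Proposition 6 in the variable $v$, with $S-3z$ or $S+4z$ in place of $S$. ∎

## 3 Rounding theorem with no loss in the number of rounds

In this section we turn a tuple of small violation into a transcript with nearly the same final state.

**Theorem 8** (Rounding theorem). *Let the $\Phi_i$ be channels, let $\tau$ be a tuple of density matrices, and let $\eta\in(0,1)$. In depth $k\,\mathrm{polylog}(kmn/\eta)$ one can compute $X\in\mathbf A$ such that*
$$\langle P,X_k\rangle\le\langle P,\tau_k\rangle+2\sqrt{e(\tau)+\eta}\qquad\text{for all }0\preceq P\preceq I .$$

We derive it from the following lemma, which is also used in Section 5.

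**Lemma 9** (Rounding lemma). *Let the $\Phi_i$ be operations, and let each $\tau_i\succeq0$ have trace at most one. In the same depth one can compute $K_1,\dots,K_k\in\mathbb M_{mn}$ such that $(K_iK_i^*)_i$ is a subtranscript and*
$$\big\|(1-s)K_k+s\sqrt{\tau_k}\big\|_2^2\le1+s^2\big(e(\tau)+\eta\big)\qquad\text{for all }s\in\mathbb R.$$

*Proof of Theorem 8.* Let $X$ be the completion of the subtranscript in Lemma 9. Letting $s\to\infty$ shows that $\|K_k-\sqrt{\tau_k}\|_2^2\le e(\tau)+\eta$. For $Q=I-P$ we obtain
$$\langle Q,X_k\rangle\ge\|\sqrt QK_k\|_2^2\ge\|\sqrt Q\sqrt{\tau_k}\|_2^2-2\|K_k-\sqrt{\tau_k}\|_2\ge\langle Q,\tau_k\rangle-2\sqrt{e(\tau)+\eta}.$$
Both $X_k$ and $\tau_k$ have trace one, so the theorem follows. ∎

*Proof of Lemma 9.* For $K\in\mathbb M_{mn}$, let $\mathcal R(K)$ be the matrix with $m$ rows defined by $\mathcal R(K)_{a,(b,c)}=K_{(a,b),c}$. The map $\mathcal R$ is a linear bijection that preserves the Frobenius norm, and $\mathcal R(K)\mathcal R(K)^*=\operatorname{Tr}_n(KK^*)$.

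Given Kraus operators $A_1,\dots,A_l$ of $\Phi_i$, let $\mathcal K_i(K)$ be the block row $[A_1K,\dots,A_lK]$. Then $\mathcal K_i(K)\mathcal K_i(K)^*=\Phi_i(KK^*)$ and $\|\mathcal K_i(K)\|_2\le\|K\|_2$.

Define
$$\Delta_i=\big(\operatorname{Tr}_n\tau_{i+1}-\Phi_i(\tau_i)\big)_++\tfrac{\eta}{km}I,\qquad E_i=\big[\mathcal K_i(\sqrt{\tau_i}),\ \sqrt{\Delta_i}\big],\qquad J_i=\mathcal R(\sqrt{\tau_{i+1}}).$$
The matrix $E_iE_i^*=\Phi_i(\tau_i)+\Delta_i$ is positive definite and dominates $J_iJ_i^*$. As in Douglas's factorization lemma [Dou66], set
$$R_i=E_i^*(E_iE_i^*)^{-1}J_i .$$
Then $E_iR_i=J_i$ and $R_i^*R_i=J_i^*(E_iE_i^*)^{-1}J_i\preceq I$.

Let $K_1=\sqrt{\tau_1}$, and define $K_{i+1}$ by
$$\mathcal R(K_{i+1})=[\mathcal K_i(K_i),\ 0]\,R_i .$$
Since $\|R_i\|\le1$, we have $\operatorname{Tr}_n(K_{i+1}K_{i+1}^*)\preceq\Phi_i(K_iK_i^*)$. So the result is a subtranscript.

Finally, put $K_i(s)=(1-s)K_i+s\sqrt{\tau_i}$. By linearity,
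$$\mathcal R(K_{i+1}(s))=\big[\mathcal K_i(K_i(s)),\ s\sqrt{\Delta_i}\big]R_i .$$
Hence $\|K_{i+1}(s)\|_2^2\le\|K_i(s)\|_2^2+s^2\operatorname{Tr}\Delta_i$. Sum over $i$, using $\|K_1(s)\|_2^2=\operatorname{Tr}\tau_1\le1$.

The construction consists of $O(k)$ matrix operations, whose implementation is discussed in Section 4.3. ∎

## 4 A faster parallel oracle-algorithm

This section proves Theorem 1. We first give a version of the MMW that enforces constraints, and then combine it with the oracle.

### 4.1 Multiplicative weights with constraints

Let $\Lambda_0,\Lambda_1$ be operations from block-diagonal matrices, with $k$ blocks of size $d\ge2$, to $\mathbb M_{d'}$. Put
$$C=\Lambda_0-\Lambda_1,\qquad\Lambda=\Lambda_0+\Lambda_1,\qquad\sigma(y)=\Lambda(y)+I/d' .$$

---

**Algorithm A.** Start with $S_0=0$, $L_0=0$ and $H_1=0$. For $t=1,\dots,T$:

1. Let $z^t=\operatorname{Gib}(H_t)$ and $F_t(u)=S_{t-1}+C(z^t)+u\,\sigma(z^t)$. Compute
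$$Z_t=\int_0^1\{F_t(u)>0\}\,du,\qquad W_t=\int_0^1u\,\{F_t(u)>0\}\,du .$$
2. Output $x^t=\operatorname{Gib}\big(H_t-C^*(Z_t)/8\big)$.
3. Receive a Hermitian loss matrix $G_t$, supported on the last block, with $\|G_t\|\le\theta$.
4. Update
$$S_t=S_{t-1}+C(x^t),\qquad L_t=L_{t-1}+C^*(Z_t)+G_t,\qquad H_{t+1}=\frac{\Lambda^*(W_t)-L_t-8H_t}{16}.$$

---

**Theorem 10** (MMW with constraints). *For any losses, even adaptively chosen ones, and every $y\in\mathbf D$,*
$$\operatorname{Tr}\Big(\sum_tC(x^t)\Big)_++\sum_t\langle G_t,x^t-y\rangle\le\sum_t\langle Z_t,C(y)\rangle+27k\ln d+\frac{T\theta^2}{16}.$$

The proof rests on an upper bound for the function $\varphi$ of Section 1.4.2. For $t\ge1$, define
$$U_t(y)=\langle Z_t,S_t\rangle+\langle W_t,\sigma(y)\rangle+8D(x^t\|z^t)+8D(y\|z^t).$$

**Lemma 11** (Smoothness). *For every $y\in\mathbf D$ we have $\varphi(S_t,\sigma(y))\le U_t(y)$.*

*Proof.* Write $\sigma=\sigma(z^t)$. Let $E_j=\Lambda_j(x^t-z^t)$ for $j=0,1$, and let $E_2=\Lambda(y-z^t)$. Then
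$$S_t+u\sigma(y)=F_t(u)+E_0-E_1+uE_2 .$$
By the definition and convexity of $b$, followed by Corollary 7,
$$
\begin{aligned}
\varphi(S_t,\sigma(y))-\langle Z_t,S_t\rangle-\langle W_t,\sigma(y)\rangle
&=\int_0^1b\big(F_t(u);E_0-E_1+uE_2\big)\,du\\
&\le\frac13\int_0^1\Big[b(F_t(u);3E_0)+b(F_t(u);-3E_1)+b(F_t(u);3E_2)\Big]du\\
&\le4\sum_{j=0}^2D(\sigma+E_j\|\sigma).
\end{aligned}
$$
By (4), the terms with $j=0,1$ are each at most $D(x^t\|z^t)$. Since $\Lambda/2$ is an operation, the term with $j=2$ is at most $2D(y\|z^t)$. ∎

*Proof of Theorem 10.* Set $U_0(y)=k+1$. Since $\varphi(0,\sigma(y))=\frac12\operatorname{Tr}\sigma(y)\le k+1$, Lemma 11 then also holds for $t=0$. Define
$$\Gamma_t(y)=\langle L_t,y\rangle+24D(y\|z^1)-U_t(y)-\sum_{s\le t}\langle G_s,x^s\rangle,\qquad g_t=\min_{y\in\mathbf D}\Gamma_t(y).$$

For $t\ge1$, equation (5) and the update rule show that $\Gamma_t(y)$ equals $16(\operatorname{Tr}y\ln y-\langle H_{t+1},y\rangle)$ plus a constant. Therefore
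$$\Gamma_t(y)\ge g_t+16D(y\|z^{t+1}).\tag{8}$$
This also holds for $t=0$, with $g_0=-(k+1)$.

We now compare consecutive steps. By (3) and Lemma 11,
$$\langle Z_t,S_{t-1}\rangle+\langle W_t,\sigma(y)\rangle\le\varphi(S_{t-1},\sigma(y))\le U_{t-1}(y).$$
By (6),
$$\langle Z_t,C(x^t)\rangle+8D(x^t\|z^t)=\langle Z_t,C(y)\rangle+8D(y\|z^t)-8D(y\|x^t).$$
Substituting both into the definition of $U_t$ gives
$$U_t(y)\le U_{t-1}(y)+\langle Z_t,C(y)\rangle+16D(y\|z^t)-8D(y\|x^t).$$
It follows from (8) and Pinsker's inequality on the last block that
$$
\begin{aligned}
\Gamma_t(y)&\ge\Gamma_{t-1}(y)-16D(y\|z^t)+\langle G_t,y-x^t\rangle+8D(y\|x^t)\\
&\ge g_{t-1}-\theta\|y_k-x_k^t\|_1+4\|y_k-x^t_k\|_1^2\\
&\ge g_{t-1}-\theta^2/16 .
\end{aligned}
$$
Thus $\Gamma_T(y)\ge-(k+1)-T\theta^2/16$. To finish, use
$$\operatorname{Tr}(S_T)_+\le\varphi(S_T,\sigma(y))\le U_T(y),\qquad D(y\|z^1)\le k\ln d,\qquad k+1\le3k\ln d.\qquad∎$$

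### 4.2 The algorithm for the min-max problem

Take $d=mn$ and
$$\Lambda_0(x)=\bigoplus_{i<k}\operatorname{Tr}_nx_{i+1},\qquad\Lambda_1(x)=\bigoplus_{i<k}\Phi_i(x_i).$$
For $k=1$, use zero maps into $\mathbb M_1$. Then $\operatorname{Tr}(C(x))_+=e(x)$, and $C$ vanishes on $\mathbf A$.

---

**Algorithm B.** Let $\varepsilon=\delta/6$, $R=\lceil27\varepsilon^{-2}\ln d\rceil$ and $T=kR$. Initialize Algorithm A.

1. For each epoch $r=1,\dots,R$:
   - (a) Let $\xi_r$ be the density matrix proportional to $\exp(-\varepsilon\sum_{s<r}M_s)$.
   - (b) Call the oracle on $\xi_r$ with error $\varepsilon$, obtaining $P_r$.
   - (c) Run the next $k$ iterations of Algorithm A. In iteration $t$, set $\Pi_t=\{x_k^t-\xi_r>0\}$ and supply the loss $\varepsilon\Pi_t$.
   - (d) Let $M_r$ be $P_r$ minus the average of this epoch's $k$ projections $\Pi_t$.
2. Let $\bar x$ be the average of the $x^t$. Writing $r(t)$ for the epoch of iteration $t$, return
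$$\tilde\lambda=\frac{e(\bar x)}\varepsilon+\frac1T\sum_t\Big(\langle P_{r(t)},\xi_{r(t)}\rangle+\langle\Pi_t,x^t_k-\xi_{r(t)}\rangle\Big).$$
3. Return $P^\star=\frac1R\sum_rP_r$, and the transcript $X^\star$ obtained from $\bar x$ by Theorem 8 with $\eta=\varepsilon^2$.

---

*Proof of Theorem 1.* Fix $y\in\mathbf A$. Apply Theorem 10 with $\theta=\varepsilon$ and divide by $\varepsilon T$:
$$\frac{e(\bar x)}\varepsilon+\frac1T\sum_t\langle\Pi_t,x^t_k-y_k\rangle\le\varepsilon+\frac\varepsilon{16}.\tag{9}$$

The states $\xi_r$ follow the ordinary MMW. Since $\|M_r\|\le1$, equation (6) and Pinsker's inequality give
$$\varepsilon\langle M_r,\xi_r-y_k\rangle\le D(y_k\|\xi_r)-D(y_k\|\xi_{r+1})+\varepsilon^2/2 .$$
Summing over $r$,
$$\frac1R\sum_r\langle M_r,\xi_r-y_k\rangle\le\frac\varepsilon{27}+\frac\varepsilon2.\tag{10}$$
When (9) and (10) are added, the terms $\langle\Pi_t,y_k\rangle$ cancel. What remains is
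$$\tilde\lambda\le\langle P^\star,y_k\rangle+2\varepsilon .$$

Next fix $P\in\mathbf P$. By (3) and the guarantee of the oracle,
$$\langle P,x^t_k\rangle\le\langle P_{r(t)},\xi_{r(t)}\rangle+\varepsilon+\langle\Pi_t,x_k^t-\xi_{r(t)}\rangle .$$
Averaging gives $\langle P,\bar x_k\rangle+e(\bar x)/\varepsilon\le\tilde\lambda+\varepsilon$. Since $2\sqrt{e(\bar x)+\varepsilon^2}\le e(\bar x)/\varepsilon+2\varepsilon$, Theorem 8 yields $\langle P,X_k^\star\rangle\le\tilde\lambda+3\varepsilon$.

Combining the two bounds,
$$\lambda\le\max_{P\in\mathbf P}\langle P,X^\star_k\rangle\le\tilde\lambda+3\varepsilon\le\min_{y\in\mathbf A}\langle P^\star,y_k\rangle+5\varepsilon\le\lambda+5\varepsilon .$$
All three outputs meet their specifications, with $\varepsilon$ to spare for numerical error. There are $R$ oracle calls and $kR$ iterations. Section 4.3 shows that each iteration has polylogarithmic depth. ∎

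### 4.3 Implementation in finite precision

The following can be computed to polynomially many bits in polylogarithmic depth: matrix products, inverses, square roots, positive parts, and exponentials of matrices of polynomially bounded norm [JUW09, JJUW11]. With $\theta\le1$, the update rule gives $\|H_t\|=O(t)$, so our exponentials are of this kind.

**The integrals.** Every eigenvalue of $F_t(u)$ increases with $u$ at rate at least $1/d'$. So the set of $u$ for which some eigenvalue lies in $[0,\beta]$ has measure at most $\beta d'^2$. Outside this set, $\{F>0\}$ equals the ramp function
$$\big(F_+-(F-\beta I)_+\big)/\beta .$$
The ramp is $1/\beta$-Lipschitz in Frobenius norm. Take $\beta$ inverse polynomial and evaluate a Riemann sum of the ramp at polynomially many points in parallel. This gives $Z_t$ and $W_t$ to any inverse-polynomial error $\eta$. The ramp can also replace $\Pi_t$, which need only attain the maximum in (3) approximately.

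**Accumulation of errors.** Store rational approximations to $Z_t,W_t,\Pi_t$ that lie between $0$ and $I$, and compute $L_t$ and $H_t$ exactly from them. Define $z^t$, $x^t$ and $S_t$ to be the exact quantities determined by the stored matrices. They can be evaluated to polynomially many bits when needed.

Equations (5) and (6) then remain exact. The proof of Theorem 10 uses the definitions of $Z_t,W_t$ only in its two bounds on $\varphi$, and each changes by $O(\eta kT)$. The total error is $O(\eta kT^2)$, which is negligible for a suitable inverse-polynomial $\eta$. The oracle is given a rational density matrix close to $\xi_r$.

**Rounding.** Kraus operators are obtained from the square root of the Choi matrix. The matrices inverted in Lemma 9 have inverse-polynomial least eigenvalue. Each map $K_i\mapsto K_{i+1}$ is a contraction, so errors again only add.

## 5 Min-max problems of large width

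In this section we prove Theorem 3. Write $u_j(\rho)=\langle Q_j,\rho_k\rangle$.

### 5.1 Certificates and rescaling

Let $\Phi_k(X)=\operatorname{diag}(\langle Q_j,X\rangle)_j$. Let $\mathcal T_1=\operatorname{Tr}$, and $\mathcal T_i=\operatorname{Tr}_n$ for $i\ge2$. A *certificate* is a tuple of positive semidefinite matrices $Y=(Y_0,\dots,Y_k)$, with $Y_0$ a scalar and $Y_k=\operatorname{diag}(q)$, such that
$$\Phi_i^*(Y_i)\preceq\mathcal T_i^*(Y_{i-1})\qquad(1\le i\le k).$$
It is *normalized* if $Y_0=1$. One example is $Y^\circ=(1,I,\dots,I,I/N)$.

Chaining these inequalities shows that every normalized certificate and every subtranscript satisfy
$$\sum_jq_ju_j(\rho)\le1.\tag{11}$$
In particular, $\sum_jq_j\le1/\omega$.

A positive definite normalized certificate defines a *rescaled instance*:
$$B_i=\mathcal T_i^*(Y_{i-1})^{-1/2},\qquad\tilde\Phi_i(x)=Y_i^{1/2}\,\Phi_i(B_ixB_i)\,Y_i^{1/2}.$$
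The following properties are checked by substitution.

- Each $\tilde\Phi_i$ is an operation. Equivalently, $(1,I,\dots,I)$ is a certificate for the rescaled instance.
- A rescaled subtranscript $\tilde\rho$ gives an original subtranscript $\rho_i=B_i\tilde\rho_iB_i$, and $\tilde\Phi_k(\tilde\rho_k)=\operatorname{diag}(q_ju_j(\rho))_j$.
- A rescaled certificate $V$ gives an original certificate $(Y_i^{1/2}V_iY_i^{1/2})_i$.

### 5.2 The algorithm

**Lemma 12** (Scaling lemma). *Let $p$ be a positive probability vector and let $0<\varepsilon\le1/10$. In depth $(k/\varepsilon)\,\mathrm{polylog}(kmnNw/\varepsilon)$ one can find a normalized certificate and a subtranscript $\rho$ with*
$$\sum_j\sqrt{p_jq_ju_j(\rho)}\ge1-26\varepsilon .$$

*Proof of Theorem 3.* Let $\varepsilon=\delta/400$ and $J=1+\lfloor4\ln N/\delta\rfloor$. Start from the uniform vector $p$ and repeat the following $J$ times:

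1. Apply Lemma 12, obtaining $q$ and $\rho$.
2. Put $\omega'=1/\sum_jq_j$, which is at least $\omega$, and $s_j=u_j(\rho)/\omega'$.
3. Multiply each $p_j$ by $2/(1+s_j)$ and renormalize.

Return the completion of the average of the $J$ subtranscripts.

Consider one repetition, and put $a_j=\sqrt{\omega'q_j/p_j}$. By the definition of $\omega'$, by (11), and by the lemma,
$$\sum_jp_ja_j^2=1,\qquad\sum_jp_ja_j^2s_j\le1,\qquad\sum_jp_ja_j\sqrt{s_j}\ge1-26\varepsilon .$$
Average the inequality $4a\sqrt s\le a^2(1+s)+4s/(1+s)$ with weights $p$. This gives
$$\sum_jp_j\frac2{1+s_j}\le1+52\varepsilon .$$

Hence, for each $j$, the product of the $J$ factors $2/(1+s_j)$ is at most $N(1+52\varepsilon)^J$. Let $\bar u_j$ be the average of $u_j(\rho)$ over the repetitions. The arithmetic–geometric mean inequality gives
$$\frac{1+\bar u_j/\omega}2\ge\frac{N^{-1/J}}{1+52\varepsilon}\ge1-\frac{\ln N}J-52\varepsilon>1-\frac\delta2 .$$
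So $\bar u_j\ge(1-\delta)\omega$ for every $j$. Completion cannot decrease these values. ∎

*Proof of Lemma 12.* We maintain a normalized certificate $Y$ with $Y_i\succeq\varepsilon Y_i^\circ$ for all $i$, starting from $Y^\circ$. Its potential is $\Psi(Y)=\sum_jp_j\ln q_j$. Let $\Psi^*$ be the supremum of $\Psi$ over normalized certificates. By (11), the initial gap $\Psi^*-\Psi(Y^\circ)$ is at most $\ln(Nw)$.

Each phase works in the instance rescaled by $Y$, whose violation we denote by $\tilde e$. For a tuple $x$ with $x_i\succeq0$ and $\operatorname{Tr}x_i\le1$, define
$$r_j(x)=\frac{\tilde\Phi_k(x_k)_{jj}}{p_j},\qquad F(x)=\sum_jp_j\sqrt{r_j(x)},$$
$$f(x)=\tilde e(x)+\frac12\sum_jp_j\big(2-r_j(x)\big)_+^2-\frac12 .$$
Note that $\sum_jp_jr_j(x)\le1$. Checking $r\le2$ and $r\ge2$ separately shows that
$$\tfrac12(2-r)_+^2-\tfrac12\ge(1-r)+\tfrac12(1-\sqrt r)^2\qquad(r\ge0).$$
Averaging with weights $p$ gives
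$$f(x)\ge\tilde e(x)+1-F(x).\tag{12}$$

*Step 1: approximate minimization of $f$.* Let $M=\lceil4/\varepsilon\rceil$ and
$$\psi(r)=\frac2M\sum_{l=1}^M\Big(\frac{2l}M-r\Big)_+ .$$
This is an upper Riemann sum, and $0\le\psi(r)-\frac12(2-r)_+^2\le\varepsilon$ for $r\ge0$.

Regard each $x_i$ as a corner of a density matrix of size $mn+1$. Define
$$4\Lambda_0(x)=\bigoplus_{i<k}\operatorname{Tr}_nx_{i+1}\oplus\bigoplus_{j,l}\frac{4lp_j}{M^2},\qquad 4\Lambda_1(x)=\bigoplus_{i<k}\tilde\Phi_i(x_i)\oplus\bigoplus_{j,l}\frac2M\tilde\Phi_k(x_k)_{jj},$$
where each constant is multiplied by the trace of the first enlarged block. Both maps are operations, and
$$4\operatorname{Tr}(C(x))_+=\tilde e(x)+\sum_jp_j\psi(r_j(x)).$$

Run Algorithm A with zero losses for $\lceil108k\ln(mn+1)/\varepsilon\rceil$ iterations. Let $\bar x$ and $\bar Z$ be the averages of the $x^t$ and the $Z_t$, and write $f=f(\bar x)$. Theorem 10 gives, for every tuple $y$,
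$$f+\tfrac12\le\varepsilon+\sum_{i<k}\big\langle V_i,\operatorname{Tr}_ny_{i+1}-\tilde\Phi_i(y_i)\big\rangle+\sum_jp_j\big(\beta_j-\zeta_jr_j(y)\big).\tag{13}$$
Here the matrices $0\preceq V_i\preceq I$ are diagonal blocks of $\bar Z$. Its remaining diagonal entries determine affine minorants $r\mapsto\beta_j-\zeta_jr$ of $\psi$, with $\zeta_j\in[0,2]$. Evaluating at $r=2-\zeta_j$ shows that $\beta_j\le2\zeta_j-\zeta_j^2/2+\varepsilon$.

Set $V_0=0$ and $V_k=\operatorname{diag}(\zeta)$, and let
$$\gamma_i=\big\|\big(\tilde\Phi_i^*(V_i)-\mathcal T_i^*(V_{i-1})\big)_+\big\|,\qquad\gamma=\sum_{i=1}^k\gamma_i .$$
Minimizing (13) over $y$ yields
$$f\le\sum_jp_j\Big[(\zeta_j-1)-\tfrac12(\zeta_j-1)^2\Big]-(\gamma-1)+2\varepsilon.\tag{14}$$

*Step 2: a new certificate.* The matrices $V_i'=V_i+\sum_{l>i}\gamma_lI$ form a rescaled certificate with $V_0'=\gamma$, because $\tilde\Phi_i^*(I)\preceq I$. Therefore
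$$Y_i'=\frac{1-\varepsilon}{1+\gamma}\,Y_i^{1/2}(I+V_i')Y_i^{1/2}+\varepsilon Y_i^\circ$$
is a normalized certificate that maintains our invariant. Using $v-v^2\le\ln(1+v)\le v$ for $v\ge-\frac12$, and then (14),
$$\Psi(Y')-\Psi(Y)\ge\sum_jp_j\ln\frac{1+\zeta_j}2-\ln\frac{1+\gamma}2-2\varepsilon\ge\frac f2-3\varepsilon.\tag{15}$$

*Step 3: a subtranscript.* Apply Lemma 9 to $\bar x$ with $\eta=\varepsilon$. Let $\tilde\rho_i=K_iK_i^*$, and let $\rho$ be the corresponding original subtranscript. The function
$$\nu(K)=\sum_j\sqrt{p_j\,\tilde\Phi_k(KK^*)_{jj}}$$
is a seminorm, and $\nu(K)\le\|K\|_2$ by Cauchy–Schwarz. The case $s=2$ of Lemma 9 gives
$$F(\tilde\rho)=\nu(K_k)\ge2\nu(\sqrt{\bar x_k})-\|2\sqrt{\bar x_k}-K_k\|_2\ge2F(\bar x)-1-2(\tilde e(\bar x)+\varepsilon).$$
Together with (12), this shows
$$1-F(\tilde\rho)\le2f+2\varepsilon.\tag{16}$$
If $f\le12\varepsilon$, return $Y$ and $\rho$, which satisfy the lemma by (16). Otherwise replace $Y$ by $Y'$ and start a new phase.

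*Step 4: the number of phases.* Let $X^{\mathrm{opt}}$ attain $\omega$, and put $\rho'=(1-\varepsilon)\rho+\varepsilon X^{\mathrm{opt}}$. By (11) and Jensen's inequality, the vector $\hat q$ of any normalized certificate satisfies $\sum_jp_j\ln(\hat q_ju_j(\rho')/p_j)\le0$. Hence
$$\Psi^*-\Psi(Y)\le-\sum_jp_j\ln\frac{q_ju_j(\rho')}{p_j}.$$

Let $\kappa=\varepsilon^2/(Nw)$, $L=4\ln(1/\kappa)$ and $r_j=r_j(\tilde\rho)$. Since $q_j\ge\varepsilon/N$, the argument of the logarithm is at least $(1-\varepsilon)\max(r_j,\kappa)$. Checking $r\ge\frac14$ and $r<\frac14$ separately gives
$$-\ln\max(r,\kappa)\le2(1-\sqrt r)+L(1-\sqrt r)^2 .$$
Also, $\sum_jp_j(1-\sqrt{r_j})^2\le2(1-F(\tilde\rho))$. So in a phase with $f>12\varepsilon$, inequality (16) gives
$$\Psi^*-\Psi(Y)\le2\varepsilon+(2+2L)(2f+2\varepsilon)\le5Lf .$$

By (15), such a phase raises $\Psi$ by at least $f/4>3\varepsilon$. It therefore starts with a gap above $3\varepsilon$ and multiplies the gap by at most $1-1/(20L)$. There are $O(L^2)$ phases, which gives the stated depth.

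Finally, $Y_i\succeq\varepsilon Y_i^\circ$ throughout, and each phase increases its norm by at most a constant factor. So polynomially many bits suffice for the rescaling. Rounding errors in a certificate are repaired by adding small multiples of $I$, as in Step 2. The remaining computations are covered by Section 4.3. ∎

## 6 Consequences and limits

### 6.1 The number of oracle calls

*Proof of Theorem 2, item 1.* Take a random $N\times d$ matrix of fair bits, with $N=\lceil\delta^{-2}\ln(4d)\rceil$. Let $P_j$ be the diagonal matrix given by row $j$, and let $\mathbf P$ be the convex hull of the $P_j$. By Hoeffding's inequality, with probability $1-o(1)$ every column has mean at least $\frac12-\delta$. In that case $\lambda\ge\frac12-\delta$.

Fix a set of $r=\lfloor c\delta^{-2}\ln d\rfloor$ rows. Call a column *light* if its mean on these rows is at most $\frac12-4\delta$. The standard lower bound on binomial tails shows that a column is light with probability $\Omega(e^{-O(\delta^2r)})$, which exceeds $d^{-1/3}$ for small $c$. So there are at least $\sqrt d$ light columns, except with probability $e^{-\Omega(d^{2/3})}$.

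Condition on which columns are light. They remain independent, and by symmetry each of their entries in the chosen rows has mean at most $\frac12-4\delta$. Thus every chosen row has average at most $\frac12-3\delta$ over the light columns, except with probability $re^{-2\delta^2\sqrt d}$.

There are at most $2^N=e^{O(d^{1/5}\ln d)}$ sets of rows, while $\delta^2\sqrt d\ge d^{3/10}$. A union bound gives a matrix for which no convex combination of $r$ of the $P_j$ is $\delta$-optimal.

Let the oracle always return a best $P_j$. The algorithm must output a point in the convex hull of the answers, because its run is also consistent with $\mathbf P$ being that hull. It therefore needs more than $r$ calls. ∎

### 6.2 The number of rounds of oracle calls

*Proof of Theorem 2, item 2.* Let $r=\lfloor1/(64\delta^2)\rfloor$ and $\beta=r^{-3/2}/10$. Fix a unit vector $v_0$, and draw independent uniform unit vectors $v_1,\dots,v_r$ orthogonal to it. Let $\mathbf P$ be the convex hull of
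$$P_j=\tfrac14\big((2-j\beta)I+A_j\big),\qquad A_j=v_0v_j^*+v_jv_0^* .$$
The oracle returns the best $P_j$ of least index.

By concentration on the sphere, each of the following inequalities fails with probability $e^{-\Omega(\beta^2d)}\le e^{-\Omega(d^{2/5})}$:

- $|v_i^*v_j|<\beta/2$, for $i\ne j$;
- $|\langle A_j,X\rangle|<\beta/2$, for a density matrix $X$ independent of $v_j$.

Put $v=\sum_{j\ge1}v_j$. Given the first inequalities, the state $(v_0-v/\|v\|)/\sqrt2$ shows that $\lambda\le\frac12-0.9/(4\sqrt r)$.

Suppose the algorithm uses fewer than $r$ rounds. Consider the modified run in which round $t$ is answered using only $P_1,\dots,P_t$. Its queries in round $t$ are independent of $v_t,\dots,v_r$. By a union bound, with probability $1-o(1)$ the matrix $P_t$ beats every later $P_j$ on all these queries, for every $t$. The modified run is then the true run.

The output $X^\star$ of the modified run is independent of $v_r$. So with probability $1-o(1)$,
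$$\langle P_r,X^\star\rangle\ge\frac12-\frac{0.15}{4\sqrt r}>\lambda+\delta ,$$
and the algorithm fails. ∎

### 6.3 Circuit depth and interactive proofs

*Proof of Theorem 2, item 3.* We use a simple form of the protocol of [GKR15]. Assume the circuit consists of NAND gates, and index its nodes by $\{0,1\}^s$ with $s=O(\log M)$. Take a prime field $\mathbb F$ of size between $15s\ell$ and $30s\ell$.

Let $V_0$ be the multilinear extension of the function that equals the input bit at each input node and zero elsewhere. Let $E$ be the multilinear extension of the relation "$a$ is a gate with ordered inputs $b,c$." Define
$$V_l(a)=V_0(a)+\sum_{b,c\in\{0,1\}^s}E(a,b,c)\big(1-V_{l-1}(b)V_{l-1}(c)\big).$$
Each $V_l$ is multilinear and gives the correct value at every node of depth at most $l$.

The prover claims that $V_\ell$ equals one at the output node. A sum-check with $2s$ rounds of degree two reduces a claim about $V_l$ to claims about $V_{l-1}$ at two points. The prover then sends the restriction of $V_{l-1}$ to the line through these points, and the verifier picks a random point on that line. The last claim, about $V_0$, is checked directly. This public-coin protocol has perfect completeness and soundness error at most $5s\ell/|\mathbb F|\le1/3$.

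The verifier's state and each message consist of $O(s)$ field elements. Let $\Phi_1$ prepare the initial state. Let each later $\Phi_i$ measure the state and message and sample the next state, and let $P$ project onto rejection. The diagonals of transcripts are exactly the distributions of states and messages that a prover can induce.

The value of (1) is therefore $0$ if the circuit accepts and at least $2/3$ otherwise. Here $k=O(\ell\log M)$ and $\log(mn)=O(\log^2M)$. All entries of the instance can be computed simultaneously in depth $\mathrm{polylog}\,M$. Applying the assumed algorithm proves the claim. ∎

*Proof of Corollary 4.* For a polynomial-space uniform circuit of size $2^{\mathrm{poly}(|x|)}$, the verifier just described is computable in polynomial space. Hence $\mathrm{DEPTH}[k]\subseteq\mathrm{IP_{sp}}[k]\subseteq\mathrm{QIP_{sp}}[k]$.

Conversely, polynomial-space computations have uniform circuits of exponential size and polynomial depth. Such circuits can write down the SDP of a $\mathrm{QIP_{sp}}[k]$ verifier. Theorem 1 then approximates its value to within a third of the gap, in size $2^{\mathrm{poly}(|x|)}$ and depth $k\cdot\mathrm{poly}(|x|)$. ∎

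### 6.4 Double quantum interactive proofs

*Proof of Corollary 5.* We use two reductions from [GW13, Sections 5.2–5.3]. First, the value of the proof system is an instance of (2) with $k=a+1$. Second, its oracle reduces to an SDP (1) with $k=b+1$ and polynomially larger dimension, followed by $O(b)$ matrix operations.

By Theorem 3, each oracle call can be implemented in depth $\tilde O(b/\delta)$. The algorithm of Theorem 1 makes $\tilde O(1/\delta^2)$ calls and uses further depth $\tilde O(a/\delta^2)$. ∎
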